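# Flexible sufficient dimension reduction at the one-dimensional minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Flexible sufficient dimension reduction (FSDR) replaces $p$ predictors by $d$ linear combinations of unknown univariate transformations. We show that if the transformations have $s\ge2$ derivatives, a reduction of the smallest dimension can be estimated at the rate $n^{-s/(2s+1)}$, for every $p$ and $d$. This is the minimax rate for one transformation when everything else is known. The unknown $d$-variate link needs only a Hölder continuous gradient. No linearity condition, monotonicity or identifiability is assumed. The density of the predictors may be known, or unknown and smooth, and a lower bound shows that a requirement of this kind is unavoidable. The method also selects the dimension consistently, and its second stage consistently estimates the minimal σ-field. This answers two questions left open by Guo, Hou and Zhu.

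**MSC2020 subject classifications:** Primary 62B05; secondary 62G08, 62C20.

**Keywords and phrases:** Univariate transformation, unknown link, minimax rate, structural dimension, minimal σ-field.

## 1. Introduction

Sufficient dimension reduction (SDR) rests on the hope that reducing the predictors is easier than fitting the regression. For a response $Y$ and predictors $X=(X_1,\dots,X_p)^T$, Li [13] studied the model $Y\perp\!\!\!\perp X\mid B^TX$, with $B$ a $p\times d$ matrix. Under a linearity condition on $X$, he estimated directions in $\mathrm{span}(B)$ without estimating the $d$-variate link.

Wang, Guo, Zhu and Xu [19] and Wang and Zhu [20] allowed each predictor to be transformed first:
$$Y\perp\!\!\!\perp X\mid B^T\phi(X),\qquad \phi(X)=(\phi_1(X_1),\dots,\phi_p(X_p))^T.\tag{1}$$
Guo, Hou and Zhu [6] took the minimal σ-field of such a reduction as the target, and proposed a two-stage kernel method for it. They proved that its first stage is consistent, without a rate, when the dimension is known and the criterion is assumed to separate its minimizers. They left the second stage and the choice of dimension open.

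The question behind this work is whether model (1) escapes the curse of dimensionality. There are two obstacles. First, with a link of smoothness $\beta$, the regression function cannot be estimated faster than $n^{-\beta/(2\beta+d)}$ [17]. An argument that passes through the usual regression error therefore inherits the curse.

Second, the reduction need not be unique. Let $Y=(X_1+X_2)X_3+\epsilon$, with $X$ ranging over $[1,2]^3$ and $\epsilon$ independent of $X$. The vector $(X_1+X_2,X_3)$ is sufficient. So is
$$\big(\log(X_1+c)+\log X_3,\ \ \log(X_2-c)+\log X_3\big)\qquad\text{for each }|c|<1.\tag{2}$$
No smooth reduction has dimension one, since the ratio of the first and third partial derivatives of the regression function depends on $x_2$. Thus the uniqueness stated in [6, Theorem 3] fails among smooth transformations, and we do not use it.

The closest rate result is due to Horowitz and Mammen [9], following Horowitz [8]. For $d=1$ they obtain $n^{-s/(2s+1)}$ when the link also has $s$ derivatives and its slope is bounded away from zero. They need no smoothness of the design density. In their Section 7 they ask whether components of different smoothness can each be estimated at their own rate. Work on composite functions [1, 10] concerns the regression function itself. Rates are also known for additive inverse regression directions [14], which need not exhaust the reduction, and for unstructured nonlinear SDR [3] in the framework of [12], which does not produce $B$ and $\phi$.

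In this article we prove that the one-dimensional rate holds for every $d$, with a link that may be much rougher than the transformations, and without uniqueness. Section 2 gives the main tool, a stability inequality in a norm so weak that the regression function can be estimated in it at a one-dimensional rate. Section 3 constructs the estimator and states the main result, Theorem 3. Section 4 gives lower bounds, and Section 5 discusses what remains open. Proofs are in Appendix A.

Several ingredients are classical. Removing a link by integration by parts comes from average derivative estimation [7]. Averaging over all coordinates but one comes from marginal integration [15], and compactness of cross terms from the theory of ACE [2]. Lie algebras of coordinatewise vector fields are studied in web geometry [4], although we need no classification of them. Reducing stability to the integrability of a linearized kernel is the usual Morse–Bott strategy.

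## 2. Stability of the generating pairs

Let $X$ have density $f$ on $\Omega=[0,1]^p$. Let $W$ be a function of $Y$ with values in a real separable Hilbert space $\mathcal H$, and put
$$F(x)=\mathbb E(W\mid X=x).$$
If $W=k_{\mathcal Y}(Y,\cdot)$ for a bounded characteristic kernel [5], then (1) holds exactly when $F(X)$ is almost surely a function of $B^T\phi(X)$. The choice $W=Y$ gives reduction for the conditional mean. Unless stated otherwise, function norms and inner products refer to Lebesgue measure.

Fix an integer $s\ge2$, and let $H^s$ be the $L^2$ Sobolev space on $[0,1]$. A *pair* $\theta=(V,\phi)$ consists of a subspace $V\subseteq\mathbb R^p$ and functions $\phi_j\in H^s$ standardized by $\int\phi_j=0$ and $\int\phi_j^2=1$. Here $V$ stands for $\mathrm{span}(B)^\perp$, so the *dimension* of the pair is $d=p-\dim V$.

The pair *generates* $F$ if $F=G\circ\phi$, where $G$ is continuously differentiable on the box $\prod_j\phi_j([0,1])$ and its directional derivative $\partial_vG$ vanishes for every $v\in V$. Let $d_0$ be the smallest dimension of a generating pair, and let $\Theta$ be the set of generating pairs of that dimension.

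As in [6], partition the indices into
$$\mathcal I=\{i:e_i\perp V\},\qquad \mathcal K=\{k:e_k\in V\},\qquad \mathcal J=\{1,\dots,p\}\setminus(\mathcal I\cup\mathcal K).$$
We call $(d,\mathcal I,\mathcal J,\mathcal K)$ the *type* of the pair. Predictors in $\mathcal K$ are discarded. Those in $\mathcal I$ are kept separately, and can be left untransformed without changing the dimension. We return to them in Section 3.3. For pairs of the same type, define
$$\rho(\theta,\tilde\theta)=\|\Pi_V-\Pi_{\tilde V}\|+\sum_{j\in\mathcal J}\|\phi_j-\tilde\phi_j\|_2,$$
where $\Pi_V$ is the orthogonal projection onto $V$. For pairs of different types, set $\rho=\infty$.

Changing the sign of $\phi_j$ and of the $j$th coordinate in $V$ does not change the reduction. Let $\bar\rho$ be $\rho$ minimized over these sign changes. We call $F$ *identifiable* if $\bar\rho$ vanishes on $\Theta\times\Theta$.

Fix $R<\infty$ and $\alpha\in(0,1]$. Let $\mathcal M$ be the class of triples $m=(V,\phi,G)$ such that:

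- $\theta_m=(V,\phi)$ is a pair with $\max_j\|\phi_j\|_{H^s}\le R$;
- $G:\mathbb R^p\to\mathcal H$ satisfies $\partial_vG=0$ for $v\in V$;
- $G$, $\nabla G$ and the $\alpha$-Hölder seminorm of $\nabla G$ are bounded by $R$, with the Euclidean norm on $\mathbb R^p$.

Write $F_m=G\circ\phi$.

**Assumption 1.** *$F=F_m$ for some $m\in\mathcal M$ of dimension $d_0$.*

**Assumption 2.** *Each partial derivative of $F$ is either identically zero or nonzero almost everywhere.*

Assumption 2 holds for every analytic $F$. It allows non-monotone links and transformations.

We now define the weak norm. Let $\chi_\nu$, $\nu\in\mathbb N_0^p$, be the tensor product basis built from $1$ and $\sqrt2\cos(\pi lt)$, $l\ge1$. For an $\mathcal H$-valued sequence $\mu=(\mu_\nu)$ and $L\ge1$, put
$$\|\mu\|_{(L)}^2=\sum_\nu\omega_\nu\|\mu_\nu\|^2,\qquad \omega_\nu=\sum_{j=1}^p\frac1{1+\nu_j^2/L^2}\prod_{k\ne j}\frac1{1+\nu_k^2}.\tag{3}$$
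Functions are identified with their coefficient sequences. This norm has resolution $1/L$ in one coordinate at a time. It satisfies
$$\|E\|_{(1)}\le\|E\|_{(L)}\le\sqrt p\,\|E\|_2,\qquad \sum_\nu\omega_\nu\le C_pL.\tag{4}$$

A type is *attainable* if $F$ is a uniform limit of functions $F_m$ with $m\in\mathcal M$ of that type. It is *minimal* if it minimizes $(d,|\mathcal J|)$ lexicographically among attainable types.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every minimal type has dimension $d_0$. There is $C<\infty$ such that, for all $m\in\mathcal M$ of a minimal type and all $L\ge1$,*
$$\rho(\theta_m,\Theta)\le C\big\{\|F_m-F\|_{(L)}+L^{-s}\big\}.\tag{5}$$

*(b) If $F$ is identifiable, there is only one minimal type. There are $C,\varepsilon>0$ such that*
$$\bar\rho(\theta_m,\theta_{\tilde m})\le C\big\{\|F_m-F_{\tilde m}\|_{(L)}+L^{-s}\big\}$$
*for all $L\ge1$ and all $m,\tilde m\in\mathcal M$ of that type with $\|F_{\tilde m}-F\|_\infty\le\varepsilon$.*

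The remainder $L^{-s}$ involves only the smoothness of the transformations. The link contributes no approximation error, because the proof uses test functions that annihilate every possible link.

## 3. Estimation scheme

### 3.1. Stage I: The criterion

Let $(X^{(t)},W^{(t)})$, $t\le n$, be an i.i.d. sample. We regard $s$, $\alpha$, $R$ and the constants in the next assumption as known.

**Assumption 3.** *For some $\Lambda$, we have $\Lambda^{-1}\le f\le\Lambda$ and $\mathbb E(\|W\|^2\mid X)\le\Lambda$. In addition, one of the following holds:*

*(i) $f$ is known;*

*(ii) $f$ has Hölder norm at most $\Lambda$ of some order $\gamma>p$;*

*(iii) the predictors are independent, and their densities have Hölder norms at most $\Lambda$ of some order $\gamma>1$.*

In case (i), estimate the coefficients of $F$ by
$$\hat\mu_\nu=\frac1n\sum_{t=1}^n\frac{W^{(t)}\chi_\nu(X^{(t)})}{f(X^{(t)})}.\tag{6}$$
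In case (ii), use half of the sample to form the projection estimator $\hat f$ on piecewise polynomials of degree at most $\gamma$, over cubes with side of order $n^{-1/(2\gamma)}$. Compute (6) on the other half, with $\max\{\hat f,1/(2\Lambda)\}$ in place of $f$. In case (iii), take $\hat f$ to be the product of the corresponding univariate estimators.

Put $L_n=n^{1/(2s+1)}$ and $r_n=n^{-s/(2s+1)}$.

**Proposition 2.** *Uniformly over distributions satisfying Assumption 3, $\|\hat\mu-F\|_{(L_n)}=O_p(r_n)$.*

The Stage I estimator is defined as follows.

1. Accept a type if the infimum of $\|\hat\mu-F_m\|_{(L_n)}$ over $m\in\mathcal M$ of that type is at most $n^{-1/4}$.
2. Select an accepted type that minimizes $(d,|\mathcal J|)$ lexicographically. Break ties by a fixed rule, and select any nonempty type if none is accepted.
3. Let $\hat m$ minimize $\|\hat\mu-F_m\|_{(L_n)}$ over the selected type, to within $1/n$.

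Write $\hat\theta=\theta_{\hat m}$, and let $\hat d$ be its dimension. Searching over a countable set of triples whose functions $F_m$ are dense makes these choices measurable.

### 3.2. Rate of convergence and determination of the dimension

**Theorem 3.** *Under Assumptions 1–3,*
$$\Pr(\hat d=d_0)\to1\qquad\text{and}\qquad \rho(\hat\theta,\Theta)=O_p\big(n^{-s/(2s+1)}\big).$$

Thus the estimated predictors are within $O_p(r_n)$ in $L^2(P_X)$ of an exactly sufficient reduction of the smallest dimension. This remains true when there is a continuum of such reductions, as in (2). The exponent does not involve $p$, $d_0$ or $\alpha$. For example, with $s=2$, $\alpha=1$ and $d_0=6$, the reduction is estimated at the rate $n^{-2/5}$, while the minimax rate for $F$ is no better than $n^{-1/5}$.

For $d_0=1$, the theorem also answers the question of [9] for additive components inside a rougher link, under Assumption 3.

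### 3.3. Stage II: The minimal σ-field

It remains to remove irrelevant information from the predictors in $\mathcal I$. Let
$$\Gamma_i(t)=F|_{x_i=t}\in L^2([0,1]^{p-1};\mathcal H).$$
For a pair $\theta$, let $T_\theta(x)$ consist of the $\mathcal J$ coordinates of $\Pi_{V^\perp}\phi(x)$. It depends only on $x_{\mathcal J}$. For $\theta\in\Theta$, define
$$\sigma_\theta^*=\sigma\big(T_\theta(X),\ \Gamma_i(X_i):i\in\mathcal I\big).$$

Let $\hat\Gamma_i$ be the slices of $F_{\hat m}$, and let $(g_l)$ be an orthonormal basis of $L^2([0,1]^{p-1};\mathcal H)$. Let $k_n=\lceil\log n\rceil$, and let $U$ be uniform on $[0,1]$ and independent of the data. Define $\hat\phi_i^*(t)$ as an integer code for the vector
$$\big(\lfloor k_n\langle\hat\Gamma_i(t),g_l\rangle+U\rfloor\big)_{l\le k_n}.\tag{7}$$
With the data and $U$ held fixed, set
$$\hat\sigma_n=\sigma\big(T_{\hat\theta}(X),\ \hat\phi_i^*(X_i):i\in\hat{\mathcal I}\big).$$
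This step takes the place of the conditional entropy step in [6].

We use strong convergence of σ-fields [11]. For an orthonormal basis $(\xi_l)$ of $L^2(P_X)$, it is metrized by
$$\mathrm d(\mathcal G,\mathcal G')=\sum_l2^{-l}\big\|\mathbb E(\xi_l\mid\mathcal G)-\mathbb E(\xi_l\mid\mathcal G')\big\|_{L^2(P_X)}.$$

**Theorem 4.** *Suppose Assumptions 1–3 hold. For $\theta\in\Theta$, the σ-field $\sigma_\theta^*$ is, up to null sets, the smallest σ-field of the form $\sigma(B^T\phi(X))$ that makes $F(X)$ measurable and has the given $V$ and $\phi_{\mathcal J}$. Here arbitrary Borel transformations are allowed on $\mathcal I$. Moreover,*
$$\inf_{\theta\in\Theta}\mathrm d(\hat\sigma_n,\sigma_\theta^*)\to0\quad\text{in probability}.$$

If $F$ is identifiable, $\sigma_\theta^*$ does not depend on $\theta$ and lies in the σ-field of every member of $\Theta$. It is then the minimal σ-field sought by the second stage of [6], and $\hat\sigma_n$ converges to it.

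## 4. Optimality

Let $F$ be identifiable. Let $\mathcal M_\varepsilon$ consist of the triples of its minimal type with $\|F_m-F\|_\infty\le\varepsilon$. Write $\Pr_m$ for a distribution that satisfies Assumption 3 and has regression function $F_m$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $F$ is identifiable, and $\varepsilon>0$ is small enough. Then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{m\in\mathcal M_\varepsilon}\Pr\nolimits_m\{\bar\rho(\hat\theta,\theta_m)>Cr_n\}=0.$$
*Suppose also that the triple in Assumption 1 has $\|\phi_j\|_{H^s}<R$ for some $j\in\mathcal J$. In scalar regression with independent Gaussian errors of fixed positive variance, there is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{m\in\mathcal M_\varepsilon}\Pr\nolimits_m\{\bar\rho(\tilde\theta,\theta_m)>cr_n\}>0.$$
*The infimum is over all estimators, including those that know $f$, $G$, $V$ and every transformation except $\phi_j$.*

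The next result explains the condition on the design. Its proof adapts the mixture construction of Robins, Tchetgen Tchetgen, Li and van der Vaart [16].

**Proposition 6.** *Let $p\ge3$ and $\gamma>0$. Consider binary responses with*
$$\Pr(Y=1\mid X)=\varphi(X_1)+X_2/4+g(X_3,\dots,X_p).$$
*Let $\varphi$, $g$ and the unknown density $f\ge1/2$ range over sufficiently large balls of $H^s$, $C^{1,\alpha}$ and $C^\gamma$, with $\varphi$ nonconstant. No estimator of the standardized version of $\varphi$ converges in $L^2$ uniformly faster than $n^{-2(1+\alpha+\gamma)/(p-2)}$.*

Since $s/(2s+1)\ge2/5$, a uniform rate $r_n$ in this model requires $\gamma\ge(p-2)/5-1-\alpha$. The smoothness of a general unknown design must therefore grow linearly with $p$, as it does in Assumption 3(ii).

## 5. Discussion

Under the stated design conditions, finding a flexible reduction has the same rate as one univariate smoothing problem. Neither the dimension of the link nor a failure of uniqueness changes the exponent.

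Several questions remain. Our criterion is convex in $G$ but not in $(V,\phi)$, and we make no claim about efficient computation. The constants depend on $F$ and $p$, so the results do not cover a growing number of predictors. We have not shown that $V$ alone can be estimated at the parametric rate, and Theorem 4 gives no rate for the coarsening on $\mathcal I$. Finally, the exact smoothness required of an unknown design is not determined.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

We begin with two properties of the norm (3). Both follow from the identity $\pi^2\sum_ll^2\hat u_l^2=\|u'\|_2^2$ for the cosine coefficients of $u\in H^1$.

First, for functions $E$ with a common Lipschitz bound, splitting the series at frequency $M\ge1$ gives
$$\|E\|_2^2\le C\{M^{2p}\|E\|_{(1)}^2+M^{-2}\}.\tag{8}$$
For such functions, convergence in $\|\cdot\|_{(1)}$ implies convergence in $L^2$, and hence uniform convergence.

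Second, for $h\in\mathcal H$, $u_k\in H^1$ and any $j$, the Cauchy–Schwarz inequality gives
$$\Big|\Big\langle E,\ h\prod_ku_k(x_k)\Big\rangle\Big|\le\|E\|_{(L)}\|h\|\big(\|u_j\|_2+L^{-1}\|u_j'\|_2\big)\prod_{k\ne j}\|u_k\|_{H^1}.\tag{9}$$

We use four lemmas, proved in A.1.1–A.1.4.

**Lemma 1.** *Let $m_n=(V_n,\psi_n,G_n)\in\mathcal M$ have a fixed type, and let $\|F_{m_n}-F\|_{(1)}\to0$. Along a subsequence, $V_n\to V$, $\psi_n\to\phi$ in $C^1$, and $G_n\to G$ in $C^1$ on $\phi(\Omega)$. The pair $(V,\phi)$ generates $F$ with link $G$. If the fixed type is minimal, then $(V,\phi)$ has that type and belongs to $\Theta$.*

Fix such a limit for a minimal type, and write $J=\mathcal J$. If $J$ is empty, $\rho$ vanishes between pairs of that type, so we assume that it is not.

Every subspace of this type is the direct sum of $\mathbb R^{\mathcal K}$ and a subspace of $\mathbb R^J$. For the rest of A.1, $V$ denotes the latter subspace, $V^\perp$ its complement in $\mathbb R^J$, and $\phi=(\phi_j)_{j\in J}$. Sums and products run over $J$.

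Let $y$ collect the other predictors, and absorb their transformations into the links. Thus $G=G(z,y)$, with $z\in Z=\prod_jZ_j$ and $Z_j=\phi_j([0,1])$. Write $G_j=\partial G/\partial z_j$, and write $E\circ\phi$ for $x\mapsto E(\phi(x_J),y)$. Fix $v^\circ\in V$ with no zero coordinate.

Since the dimension is minimal,
$$V=\{v\in\mathbb R^J:\partial_vG=0\}.\tag{10}$$
In particular, $F$ depends on each $x_j$, $j\in J$. By Assumption 2, $\phi_j'\ne0$ almost everywhere, and $G_j$ vanishes on no nonempty open set. Also, $G_j$ is constant along $V$. Translating a piece of a hyperplane $z_j=c$ along $\pm v^\circ$ sweeps out an open set. Hence
$$G_j\text{ vanishes on no nonempty relatively open part of a slice }z_j=c,\quad c\in Z_j.\tag{11}$$

A *test function* is a $u\in H^1(\Omega;\mathcal H)$ that vanishes on the faces $x_j\in\{0,1\}$, $j\in J$. Polynomial test functions are dense among them. For a $C^1$ tuple $\psi$, put
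$$D_{v,\psi}u=\sum_jv_j\,\partial_ju\prod_{k\ne j}\psi_k'(x_k),\qquad \pi_\psi=\prod_k\psi_k'(x_k).$$
If $E$ and $\partial_vE$ are continuous, then
$$\langle E\circ\psi,D_{v,\psi}u\rangle=-\langle(\partial_vE)\circ\psi,\ \pi_\psi u\rangle.\tag{12}$$
For $E$ smooth in $z$, integrate the $j$th term by parts in $x_j$. The general case follows by dilating the box slightly and mollifying, which approximates $E$ and $\partial_vE$ uniformly.

On the Hilbert space $\mathbb T=L^2[0,1]^J\times\mathrm{Hom}(V,V^\perp)$, with elements $\Delta=(\eta,\delta)$, define
$$\mathcal L(\Delta;v,u)=\Big\langle\sum_k\eta_k(x_k)\,G_k\circ\phi,\ D_{v,\phi}u\Big\rangle+\langle(\partial_{\delta v}G)\circ\phi,\ \pi_\phi u\rangle.$$
Let $\mathcal N$ be the set of $\Delta$ for which this vanishes for all $v\in V$ and all test functions $u$.

**Lemma 2.** *There are $\mathcal H$-valued polynomials $w_j$, $j\in J$, with the following property. If $\Delta_n=(\eta_n,\delta_n)\to0$ weakly in $\mathbb T$, then*
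$$u_{nj}(x)=w_j(x)\int_0^{x_j}\Big(\eta_{nj}(t)-\int_0^1\eta_{nj}\Big)dt$$
*is a test function, and $\mathcal L(\Delta_n;v^\circ,u_{nj})\ge\|\eta_{nj}\|_2^2-o(1)$. Consequently $\dim\mathcal N<\infty$.*

Let $\mathfrak g$ be the space of fields $c=(c_j(z_j))_{j\in J}$, with $c_j\in C^\infty(Z_j)$, such that $\sum_jc_jG_j=0$. The bracket is $[b,c]_j=b_jc_j'-c_jb_j'$, and $(\operatorname{ad}b)c=[b,c]$.

**Lemma 3.** *The space $\mathfrak g$ is a finite-dimensional Lie algebra, and its constant fields are the vectors in $V$. Moreover, $(\eta,\delta)\in\mathcal N$ if and only if $\eta_j=\zeta_j\circ\phi_j$ with $\zeta_j\in C^\infty(Z_j)$ and*
$$h(v):=\big((\delta v)_j-v_j\zeta_j'\big)_j\in\mathfrak g\qquad\text{for all }v\in V.\tag{13}$$

We represent subspaces near $V$ as graphs $\{v+av:v\in V\}$, with $a\in\mathrm{Hom}(V,V^\perp)$. The next lemma says that every direction in $\mathcal N$ is tangent to a family of exact reductions.

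**Lemma 4.** *There is a smooth map $\Delta\mapsto(\phi^\Delta,a^\Delta)$, from a neighborhood of $0$ in $\mathcal N$ to $(H^s)^J\times\mathrm{Hom}(V,V^\perp)$, such that*
$$(\phi^\Delta,a^\Delta)=(\phi,0)+\Delta+O(\|\Delta\|^2).$$
*After standardization, $\phi^\Delta$ and the graph of $a^\Delta$ give a member of $\Theta$ of the fixed type.*

Here standardization centers and rescales each transformation, and rescales the coordinates of the subspace accordingly.

*Proof of part (a).* By Lemma 1, each minimal type is the type of a member of $\Theta$. So it has dimension $d_0$, and the left side of (5) is bounded.

Suppose (5) fails. Then there are $m_n=(V_n,\psi_n,G_n)$ of one minimal type, and numbers $L_n\ge1$ (unrelated to those of Section 3), such that
$$\rho(\theta_{m_n},\Theta)>n\epsilon_n,\qquad \epsilon_n=\|F_{m_n}-F\|_{(L_n)}+L_n^{-s}.$$
Thus $\epsilon_n\to0$, and we pass to a limit by Lemma 1. Write $V_n$ as the graph of $a_n$.

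The orthogonal projection of $(\phi^\Delta,a^\Delta)-(\phi,0)$ onto $\mathcal N$ has the identity as its derivative at $\Delta=0$. By the inverse function theorem, there are members $(\tilde\phi_n,\tilde a_n)\to(\phi,0)$ of the family in Lemma 4 such that
$$\Delta_n=(\eta_n,\delta_n):=(\psi_n-\tilde\phi_n,\ a_n-\tilde a_n)\perp\mathcal N.$$
Put $\rho_n=\|\Delta_n\|$. Standardization is Lipschitz near $(\phi,0)$ and fixes $(\psi_n,a_n)$. Hence $\rho(\theta_{m_n},\Theta)\le C\rho_n$, and $\epsilon_n/\rho_n\to0$.

Fix $v\in V$, and put $\tilde v_n=v+\tilde a_nv$ and $D_n=D_{\tilde v_n,\tilde\phi_n}$. By (12), $\langle F,D_nu\rangle=0$. Also, $\partial_{\tilde v_n}G_n=-\partial_{\delta_nv}G_n$. A second use of (12) gives
$$\begin{aligned}\langle F_{m_n}-F,D_nu\rangle&=\langle G_n\circ\psi_n-G_n\circ\tilde\phi_n,\ D_nu\rangle+\langle(\partial_{\delta_nv}G_n)\circ\tilde\phi_n,\ \pi_{\tilde\phi_n}u\rangle\\&=\mathcal L(\Delta_n;v,u)+o(\rho_n)\|u\|_{H^1},\end{aligned}\tag{14}$$
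uniformly over test functions. For the second equality, note that $\tilde\phi_n\to\phi$ in $C^1$. Note also that $\nabla G_n$, evaluated on the segment between $\tilde\phi_n(x_J)$ and $\psi_n(x_J)$, converges uniformly to $(\nabla G)\circ\phi$, by Lemma 1 and equicontinuity.

Pass to a subsequence along which $\Delta_n/\rho_n$ converges weakly. For a fixed polynomial $u$, the function $D_nu$ is a finite sum of products whose univariate factors are bounded in $H^1$. This uses $s\ge2$. By (9), the left side of (14) is $O(\epsilon_n)$. The weak limit therefore lies in $\mathcal N$. It is also orthogonal to $\mathcal N$, so it is zero.

Now take $v=v^\circ$, and let $u_{nj}$ be the test functions of Lemma 2 for the sequence $\Delta_n/\rho_n$. They are bounded in $H^1$. The Sobolev interpolation inequality gives
$$L_n^{-1}\|\eta_{nj}'\|_2\le C\big(\|\eta_{nj}\|_2+L_n^{-s}\|\eta_{nj}\|_{H^s}\big)\le C'\rho_n.$$
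Hence $D_nu_{nj}$ is a sum of a bounded number of products, for each of which the multiplier of $\|E\|_{(L_n)}$ in (9) is bounded. By (14),
$$\mathcal L(\Delta_n/\rho_n;v^\circ,u_{nj})=O(\epsilon_n/\rho_n)+o(1)\to0.$$
Lemma 2 gives $\eta_{nj}/\rho_n\to0$ in $L^2$ for every $j$. The finite-dimensional component $\delta_n/\rho_n$ also tends to zero. This contradicts $\|\Delta_n/\rho_n\|=1$.

*Proof of part (b).* All members of $\Theta$ have the same type, so the minimal type is unique. Suppose the inequality fails along $m_n,\tilde m_n,L_n$, with $F_{\tilde m_n}\to F$ and constants tending to infinity. By Lemma 1 and identifiability, after sign changes and along a subsequence, both sequences of pairs converge to the same $(V,\phi)$.

Repeat the proof of (a), with $(\tilde\phi_n,\tilde a_n)$ taken from $\tilde m_n$ and with $F_{\tilde m_n}$ in place of $F$ in $\epsilon_n$ and (14). Only the vanishing of the weak limit $(\eta,\delta)\in\mathcal N$ needs a new argument.

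Both sequences are standardized, so $\eta_{nj}$ is orthogonal to $1$ and to $\psi_{nj}+\tilde\phi_{nj}$. Thus $\eta_j\perp\mathrm{span}(1,\phi_j)$. On the other hand, identifiability forces $\phi_j^\Delta\in\mathrm{span}(1,\phi_j)$ in Lemma 4. Differentiating gives $\eta_j\in\mathrm{span}(1,\phi_j)$. Hence $\eta=0$. Then (13) gives $\delta v\in V\cap V^\perp$, so $\delta=0$. □

#### A.1.1. Proof of Lemma 1

By (8), $F_{m_n}\to F$ uniformly. The Grassmannian is compact, and $H^s$ embeds compactly in $C^1$. So along a subsequence $V_n\to V$ and $\psi_n\to\phi$ in $C^1$. Each $\phi_j$ is standardized and has $H^s$ norm at most $R$.

The $G_n$ are uniformly Lipschitz, so $G_n\circ\phi\to F$ uniformly. Thus $G_n$ is uniformly Cauchy on the nondegenerate box $\phi(\Omega)$. On that box, difference quotients give
$$\|\partial_j(G_n-G_l)\|_\infty\le2\tau^{-1}\|G_n-G_l\|_\infty+2R\tau^\alpha$$
for small $\tau>0$. So $G_n$ converges there in $C^1$. The limit satisfies $F=G\circ\phi$ and $\partial_vG=0$ for $v\in V$.

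It follows that attainable types have dimension at least $d_0$. By Assumption 1, minimal types have dimension exactly $d_0$.

Choose orthogonal matrices $O_n\to I$ with $O_nV=V_n$. Then $(V,\phi,G_n\circ O_n)\in\mathcal M$, and the associated functions converge uniformly to $F$. So the type of $(V,\phi)$ is attainable. Its sets $\mathcal I$ and $\mathcal K$ contain those of $V_n$. If the fixed type is minimal, these inclusions are equalities. □

#### A.1.2. Proof of Lemma 2

The function $\Xi=v_j^\circ(G_j\circ\phi)\prod_{k\ne j}\phi_k'$ is continuous. By (11), it is not identically zero on any slice $x_j=t$. With $q=\prod_{k\ne j}x_k(1-x_k)$, the integral $\int q\|\Xi\|^2dx_{-j}$ is therefore bounded below in $t$. Let $w_j$ be a large multiple of $q$ times a close polynomial approximation of $\Xi$, so that
$$\int\langle\Xi,w_j\rangle_{\mathcal H}\,dx_{-j}\ge1\qquad\text{for all }x_j.$$
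The function $u_{nj}$ vanishes on the required faces.

Weak convergence makes the primitive in $u_{nj}$ tend to zero uniformly, and makes $\int\eta_{nj}$ tend to zero. Hence, in $L^2$,
$$D_{v^\circ,\phi}u_{nj}=v_j^\circ\eta_{nj}w_j\prod_{k\ne j}\phi_k'+o(1).$$
The term $k=j$ of $\mathcal L$ is thus at least $\|\eta_{nj}\|_2^2-o(1)$. Up to $o(1)$, each term $k\ne j$ has the form $\iint\eta_{nj}(x_j)\eta_{nk}(x_k)\kappa(x_j,x_k)$ with $\kappa$ bounded. It tends to zero because the integral operator is compact. The term containing $\delta_n$ also tends to zero.

An infinite orthonormal sequence in $\mathcal N$ would tend to zero weakly, and hence strongly by the inequality just proved. This is impossible. □

The same proof applies when each $x_j$, $j\in J$, is restricted to a closed subinterval.

#### A.1.3. Proof of Lemma 3

Smooth vector fields that annihilate a distribution are closed under brackets, so $\mathfrak g$ is a Lie algebra. Its constant fields are given by (10).

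Choose $(z^0,y^0)$ at which every $G_j$ is nonzero. Suppose $c\in\mathfrak g$ and $c(z^0)=0$. Varying $z_j$ alone shows that $c_j$ vanishes near $z_j^0$, for every $j$. Then $c_jG_j=0$ whenever $z_{-j}$ is near $z_{-j}^0$, and (11) gives $c_j\equiv0$. So evaluation at $z^0$ is injective, and $\dim\mathfrak g\le|J|$.

If $\eta_j=\zeta_j\circ\phi_j$ with smooth $\zeta_j$, apply (12) to $E=\sum_k\zeta_kG_k$. Each $G_k$ is constant along $V$, so
$$\mathcal L(\Delta;v,u)=\Big\langle\Big(\sum_kh_k(v)G_k\Big)\circ\phi,\ \pi_\phi u\Big\rangle.$$
This vanishes for all $u$ exactly when $h(v)\in\mathfrak g$. It remains to show that every $(\eta,\delta)\in\mathcal N$ has this form.

*Smoothness on a small box.* Choose closed intervals on which $\phi_k'\ne0$, and write $\eta_k=\tilde\eta_k\circ\phi_k$ there. In the coordinates $z$, the equations defining $\mathcal N$ become
$$\partial_v\Big(\sum_k\tilde\eta_kG_k\Big)=\partial_{\delta v}G,\qquad v\in V,$$
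in the sense of distributions. On a smaller box $Z'$, the translates $\tilde\eta_k(\cdot+\tau v_k^\circ)$ satisfy the same equations for small $\tau$. So do their averages against a smooth approximate identity in $\tau$.

These averages are smooth, because every $v_k^\circ$ is nonzero, and they converge to $\tilde\eta$ in $L^2$. By Lemma 2, the solutions on $Z'$ form a finite-dimensional space, so the smooth solutions form a closed subspace. Hence each $\tilde\eta_k$ is smooth on $Z_k'$.

*Extension to the whole interval.* Fix $j$ and take $v=v^\circ$. Let $w(z_{-j},y)$ be smooth, with $z_{-j}$ confined to a compact part of the interior of $\prod_{k\ne j}Z_k'$. Define
$$A(z_j)=\int\langle G_j,w\rangle_{\mathcal H}\,dz_{-j}dy,\qquad Q(z_j)=\int\Big\langle\partial_{\delta v}G-\sum_{k\ne j}v_k\tilde\eta_k'G_k,\ w\Big\rangle_{\mathcal H}dz_{-j}dy.$$
Invariance along $v$ gives, for every such $w$ and every $k$,
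$$v_j\frac d{dz_j}\int\langle G_k,w\rangle_{\mathcal H}=\int\Big\langle G_k,\sum_{l\ne j}v_l\partial_lw\Big\rangle_{\mathcal H}.\tag{15}$$
Iterating (15) shows that $A,Q\in C^\infty(Z_j)$.

Take $u=\vartheta(x_j)\,(w\circ\phi)$ when each $x_k$, $k\ne j$, lies in its chosen interval, and $u=0$ otherwise. Here $\vartheta\in C_c^1(0,1)$. Use (15) for the term containing $\eta_j$, and (12) for the terms containing the other $\eta_k$. The equation $\mathcal L=0$ becomes
$$v_j\int_0^1\eta_j\,\{\vartheta\,(A\circ\phi_j)\}'+\int_0^1\vartheta\,(Q\circ\phi_j)\,\phi_j'=0.$$
So, wherever $A\circ\phi_j\ne0$,
$$\eta_j'=\Big(\frac Q{v_jA}\circ\phi_j\Big)\phi_j'.$$

By (11), each point of $Z_j$ admits a $w$ for which $A$ is nonzero there. The ratios $Q/(v_jA)$ for different $w$ agree on overlaps, because they agree at the dense set of points $\phi_j(t)$ with $\phi_j'(t)\ne0$. They therefore define one smooth function on $Z_j$. A suitable primitive $\zeta_j$ of it satisfies $\eta_j=\zeta_j\circ\phi_j$. □

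#### A.1.4. Proof of Lemma 4

We use the following consequence of the chain rule. Suppose that each $\Psi_j$ is smooth with $\Psi_j'>0$ on $Z_j$, and that
$$(\tilde v_j/\Psi_j')_j\in\mathfrak g\qquad\text{for all }\tilde v\in\tilde V.\tag{16}$$
Then $(\tilde V,\Psi\circ\phi)$ generates $F$, apart from standardization, with link $G\circ\Psi^{-1}$.

*Step 1: Reduction to polynomials.* The operator $\operatorname{ad}v^\circ$ acts on $\mathfrak g$ by $c\mapsto(v_j^\circ c_j')_j$. So components of fields in $\mathfrak g$ solve linear differential equations with constant coefficients, and extend analytically to $\mathbb R$. Decompose $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1$, with $\operatorname{ad}v^\circ$ nilpotent on $\mathfrak g_0$ and invertible on $\mathfrak g_1$. Fields in $\mathfrak g_0$ are polynomial.

For $\Delta=(\zeta\circ\phi,\delta)\in\mathcal N$, let $b\in\mathfrak g_1$ be the unique field with $h(v^\circ)+[v^\circ,b]\in\mathfrak g_0$. Then $P=\zeta-b$ has polynomial components, and
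$$h^0(v):=h(v)+[v,b]=\big((\delta v)_j-v_jP_j'\big)_j\in\mathfrak g\qquad(v\in V).$$
Both $b$ and $P$ depend linearly on $\Delta$.

*Step 2: Where $P$ can be nonlinear.* The vectors $\lambda\in\mathbb R^J$ whose coordinatewise products with $V$ lie in $V$ form a unital subalgebra of $\mathbb R^J$. They are therefore exactly the vectors that are constant on the blocks of some partition of $J$. For a block $S$, let $v_S$ be $v$ with its coordinates outside $S$ set to zero. Then $v_S\in V$ whenever $v\in V$.

Call $S$ *curved* if $q=\max_{j\in S}\deg P_j\ge2$ for some element of $\mathcal N$. We claim that a curved block has two properties:
$$v_S\in\mathbb Rv_S^\circ\qquad\text{for all }v\in V,\tag{17}$$
$$(\delta v)_S\in V\qquad\text{for all }(\eta,\delta)\in\mathcal N\text{ and all }v\in V\text{ with }v_S=0.\tag{18}$$

Take an element of $\mathcal N$ with $q\ge2$, and let $w\in V$ be supported on $S$. For every $v\in V$, the field
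$$(\operatorname{ad}w)^{q-1}h^0(v)=-\big(w_j^{q-1}P_j^{(q)}v_j\big)_j$$
is constant, and so lies in $V$. Hence $w_j^{q-1}P_j^{(q)}$ does not depend on $j\in S$. The choice $w=v_S^\circ$ shows that $P_j^{(q)}\ne0$ for all $j\in S$. It follows that any such $w$ with one zero coordinate in $S$ is zero. This proves (17).

For the same element, the field $c=(\operatorname{ad}v_S^\circ)^{q-2}h^0(v_S^\circ)$ is constant outside $S$. On $S$, its components are affine with a common slope $\kappa\ne0$. Now take any element of $\mathcal N$, and $v\in V$ with $v_S=0$. Its field $h^0(v)$ is constant on $S$ and polynomial elsewhere. So, for large $l$,
$$(\operatorname{ad}c)^lh^0(v)=(-\kappa)^l(\delta v)_S.$$
This constant field lies in $\mathfrak g$, which proves (18).

*Step 3: Integrating the polynomial part.* For $\Delta\in\mathcal N$, put
$$\ell v=-\sum_{S\text{ curved}}\big(\delta(v-v_S)\big)_S.$$
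By (18), $\ell v\in V$. Put $\beta_j=(\delta v_S^\circ)_j/v_j^\circ$ if $j$ lies in a curved block $S$, and $\beta_j=0$ otherwise. By (17), $(\ell v+\delta v)_j=\beta_jv_j$ on curved blocks.

Consider the field $c(v)=v+\ell v+h^0(v)\in\mathfrak g$. On a curved block, its $j$th component is $v_j(1+\beta_j-P_j')$. On the other blocks, both $c_j(v)$ and $P_j'$ are constant. For small $\Delta$, define $\Phi_j$ on a fixed compact neighborhood of $Z_j$ by
$$\Phi_j'=\frac{1+\beta_j}{1+\beta_j-P_j'},\qquad \Phi_j(0)=P_j(0).$$
Then $\tilde v=(\Phi_j'c_j(v))_j$ is a constant vector, linear in $v$, and
$$\tilde v=v+\ell v+\delta v+O(\|\Delta\|^2)|v|,\qquad \Phi=\mathrm{id}+P+O(\|\Delta\|^2).$$
Since $\ell v\in V$, the space $\tilde V$ of these vectors is the graph of a map $a^\Delta=\delta+O(\|\Delta\|^2)$.

*Step 4: Integrating $b$.* For small $b$, its time-one flow $\exp b$ is defined near $Z$ and acts coordinatewise. Put $\Psi=\Phi\circ\exp b$. The field $(\tilde v_j/\Psi_j')_j$ is the pullback of $c(v)$ by $\exp b$. This equals $e^{\operatorname{ad}b}c(v)$, which lies in $\mathfrak g$. So (16) holds.

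The map $\Psi$ is jointly smooth in $\Delta$ and $z$, and $\Psi=\mathrm{id}+\zeta+O(\|\Delta\|^2)$ in every $C^k(Z)$. Thus $\phi^\Delta=\Psi\circ\phi$ has the required expansion in $H^s$. The type is unchanged for small $\Delta$, because the conditions $e_j\notin V$ and $e_j\not\perp V$ are open. □

### A.2. Proof of Proposition 2

We find events $\mathcal E_n$, with probability tending to one uniformly, such that
$$\sup_\nu\mathbb E\Big(1_{\mathcal E_n}\Big\|\hat\mu_\nu-\int F\chi_\nu\Big\|^2\Big)\le C/n.\tag{19}$$
The proposition then follows from (4), Markov's inequality and $L_n/n=r_n^2$. In case (i), (19) holds on the whole sample space, since (6) is unbiased and $|\chi_\nu|\le2^{p/2}$.

In case (ii), let $\Pi_n$ be the projection onto the piecewise polynomials. Then $\|\Pi_nf-f\|_\infty\le Cn^{-1/2}$. Bernstein's inequality on each cube gives
$$\|\hat f-\Pi_nf\|_\infty=O_p\big(n^{-1/2+p/(4\gamma)}\sqrt{\log n}\big)=o_p(n^{-1/4}).$$
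Take $\mathcal E_n=\{\|\hat f-f\|_\infty\le n^{-1/4}\}$. On this event, the truncation is inactive for large $n$. Given the first half of the sample, $\hat\mu_\nu$ has variance at most $C/n$, and its bias is
$$\int F\chi_\nu\Big(\frac f{\hat f}-1\Big)=\int\frac{F\chi_\nu}f\,(\Pi_nf-\hat f)+O(n^{-1/2}).$$
Up to sign, the last integral is a centered sample mean of the function $\Pi_n(F\chi_\nu/f)$. The $L^2$ norm of this function is bounded uniformly in $\nu$, which proves (19).

In case (iii), apply the same argument to each marginal density, using
$$f/\hat f-1=\sum_j(f_j-\hat f_j)/f_j+O(n^{-1/2}).\qquad\square$$

### A.3. Proof of Theorem 3

For an attainable type, (4) shows that the infimum of the criterion is at most $\|\hat\mu-F\|_{(L_n)}$. This is $O_p(r_n)=o_p(n^{-1/4})$. For any other type, (8) gives $\inf_m\|F_m-F\|_{(1)}>0$, so the criterion stays away from zero with probability tending to one.

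There are finitely many types. With probability tending to one, the accepted types are therefore exactly the attainable ones. On that event, the selected type is minimal, $\hat d=d_0$, and
$$\|F_{\hat m}-F\|_{(L_n)}\le2\|\hat\mu-F\|_{(L_n)}+1/n=O_p(r_n).\tag{20}$$
Since $L_n^{-s}=r_n$, Theorem 1(a) gives the result. □

### A.4. Proof of Theorem 4

Suppose two points have the same values of $T_\theta$ and of all $\Gamma_i$, $i\in\mathcal I$. Changing one group of coordinates at a time shows that they have the same value of $F$. By compactness, $F$ is a continuous function of these variables. Each $\Gamma_i$ generates the same σ-field as some real Borel function, so $\sigma_\theta^*$ has the required form.

Conversely, suppose that $F$ is almost everywhere a function of $(\psi(x_i),x_{-i})$, with $\psi$ Borel. By Fubini's theorem, $\Gamma_i$ is almost everywhere a function of $\psi$. This proves minimality.

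By (8) and (20), $\|F_{\hat m}-F\|_2=O_p(n^{-c})$ for some $c>0$. Let $q_{ni}$ be the code (7) computed from the true $\Gamma_i$. Averaged over $U$, the measure of $\{\hat\phi_i^*\ne q_{ni}\}$ is at most $k_n^2\|F_{\hat m}-F\|_2=o_p(1)$.

By the subsequence criterion and Lemma 1, it suffices to treat a deterministic sequence along which these measures tend to zero, the type is fixed and minimal, and $\hat\theta\to\theta\in\Theta$, with $C^1$ convergence of the transformations. We show that $\mathrm d(\hat\sigma_n,\sigma_\theta^*)\to0$.

Let $\mathbb E_0$ denote expectation under Lebesgue measure. Since $\mathbb E(\xi\mid\mathcal G)=\mathbb E_0(\xi f\mid\mathcal G)/\mathbb E_0(f\mid\mathcal G)$, we may work with $\mathbb E_0$. The conditional expectation operators are then tensor products over $\mathcal J$ and the other individual coordinates. It is enough to prove strong convergence of each factor. For orthogonal projections, this follows once the norms of the projections of every bounded $\xi$ converge to the correct limit.

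For a map $T$, let $p_\xi$ and $p_1$ be densities of the images of $\xi\,dx$ and $dx$, relative to a common dominating measure. Then
$$\|\mathbb E_0(\xi\mid T)\|_2^2=\int p_\xi^2/p_1.\tag{21}$$
The function $a^2/b$ is Lipschitz on the cone $|a|\le\|\xi\|_\infty b$. So (21) is Lipschitz in the two image measures, in total variation.

For $i\in\mathcal I$, this lets us replace $\hat\phi_i^*$ by $q_{ni}$. Now $q_{ni}$ is a function of $\Gamma_i$, and $\Gamma_i$ is a pointwise limit of functions of $q_{ni}$. Hence $\mathbb E_0(\xi\mid q_{ni})\to\mathbb E_0(\xi\mid\Gamma_i)$ in $L^2$.

For $\mathcal J$, use the graph coordinates of A.1. The estimated factor is generated by $T_n=(\Pi_{V^\perp}-a_n\Pi_V)\psi_n$. Near a point at which every $\phi_j'$ is nonzero, the maps $(T_n,\Pi_V\psi_n)$ are diffeomorphisms that converge in $C^1$ to a diffeomorphism. By change of variables, the images of $\xi\,dx$ under $T_n$ converge in total variation when $\xi$ is continuous and supported near that point. Such points have full measure, so these functions span a dense subspace of $L^1$. The convergence extends to every bounded $\xi$, and (21) finishes the proof. □

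### A.5. Proof of Theorem 5

Under $\Pr_m$ with $m\in\mathcal M_\varepsilon$, the minimal type of $F$ is accepted with probability tending to one uniformly. For small $\varepsilon$, types that are not attainable for $F$ are uniformly rejected, as in A.3. So the minimal type is selected, and (20) holds uniformly with $F_m$ in place of $F$. Theorem 1(b) gives the upper bound.

For the lower bound, let $L=\lceil n^{1/(2s+1)}\rceil$, and fix a three-dimensional subspace of $C_c^\infty(0,1)$. For $0\le l<L$, choose an element $\tilde b_l$ of it, with unit $L^2$ norm, such that $b_l(t)=\tilde b_l(Lt-l)$ is orthogonal to $1$ and $\phi_j$. For $\lambda\in\{-1,1\}^L$, put
$$\phi_j^\lambda=(1-\kappa^2L^{-2s})^{1/2}\phi_j+\kappa L^{-s}\sum_l\lambda_lb_l.$$
These functions are standardized. Keep all other parts of the model fixed. For small $\kappa$ and large $n$, the resulting triples lie in $\mathcal M_\varepsilon$.

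By the Varshamov–Gilbert bound [18, Lemma 2.9], there are $M+1$ sign vectors, with $M\ge2^{L/8}$, at mutual Hamming distance at least $L/8$. The corresponding pairs are at $\bar\rho$-distance at least $\kappa L^{-s}/2$. Since $G$ is Lipschitz, the Kullback–Leibler divergences between the sample distributions are at most $Cn\kappa^2L^{-2s}$. For small $\kappa$, this is at most $(\log M)/10$. Under this condition, [18, Theorem 2.5] states that every estimator errs by at least half the separation, with probability bounded away from zero, under one of the hypotheses. □

### A.6. Proof of Proposition 6

Put $q=p-2$ and $y=(x_3,\dots,x_p)$. Choose a smooth $b$, supported in $[-1,1]^q$, with $\sum_{l\in\mathbb Z^q}b(y-l)^2=1$. For independent random signs $\lambda_l$, the function $S_\lambda(y)=\sum_l\lambda_lb(My-l)$ has mean zero and variance one at each point.

Let $\xi$ be a quadratic polynomial orthogonal to the affine functions on $[0,1]$. With $F_0=(1+x_1+x_2)/4$ and a small fixed $\kappa>0$, put
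$$F_\lambda=F_0+\kappa M^{-1-\alpha}S_\lambda(y),\qquad f_\lambda=1+\kappa M^{-\gamma}\xi(x_1)S_\lambda(y).$$
These define members of the model, all with $\varphi(x_1)=x_1/4$. Averaging over the signs gives
$$\mathbb E_\lambda f_\lambda=1,\qquad \mathbb E_\lambda(f_\lambda F_\lambda)=F_0+\kappa^2M^{-1-\alpha-\gamma}\xi(x_1)=:F_1.$$
The function $F_1$, with the uniform design, is another member of the model. Its standardized $\varphi$ differs from the previous one by at least $cM^{-1-\alpha-\gamma}$.

If the observed values of $y$ are more than $2/M$ apart in the maximum norm, they involve disjoint sets of signs. On that event, the mixture likelihood equals the likelihood under $F_1$. The total variation distance between the two sample distributions is therefore at most $n^2(4/M)^q$. For $M=Cn^{2/q}$ with $C$ large, this is at most $1/2$. An estimator with error $o_p(M^{-1-\alpha-\gamma})$ uniformly over the model would distinguish them, which is impossible. □

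## References

[1] Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **50** 285–314.

[2] Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* **80** 580–598.

[3] Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

[4] Dufour, J.-P. (2017). Les isomorphismes infinitésimaux des tissus de codimension 1. arXiv:1701.05557.

[5] Fukumizu, K., Bach, F. R. and Jordan, M. I. (2009). Kernel dimension reduction in regression. *The Annals of Statistics* **37** 1871–1905.

[6] Guo, H., Hou, L. and Zhu, Y. (2022). Minimal σ-field for flexible sufficient dimension reduction. *Electronic Journal of Statistics* **16** 1997–2032.

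[7] Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association* **84** 986–995.

[8] Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* **69** 499–513.

[9] Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *The Annals of Statistics* **35** 2589–2619.

[10] Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *The Annals of Statistics* **37** 1360–1404.

[11] Kudō, H. (1974). A note on the strong convergence of σ-algebras. *The Annals of Probability* **2** 76–83.

[12] Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *The Annals of Statistics* **41** 221–249.

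[13] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86** 316–327.

[14] Lian, H. and Wang, Q. (2016). Kernel additive sliced inverse regression. *Statistica Sinica* **26** 527–546.

[15] Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82** 93–100.

[16] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

[17] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10** 1040–1053.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[19] Wang, T., Guo, X., Zhu, L. and Xu, P. (2014). Transformed sufficient dimension reduction. *Biometrika* **101** 815–829.

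[20] Wang, T. and Zhu, L. (2018). Flexible dimension reduction in regression. *Statistica Sinica* **28** 1009–1029.
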